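# A Sharp Fano–Rényi Inequality for Markov Sources and the Bias of the Generalized LRS Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized longest repeated substring (LRS) estimator of Woo et al. measures a Rényi entropy rate and converts it into a min-entropy by a Fano-type inequality. That inequality concerns one symbol, but the estimator is meant for sources with memory. We ask what the correct conversion is for Markov sources of order $m$. We determine it for every alphabet size $k$, every $m$, every Rényi order $\alpha\ge1$, and every entropy value. Above the capacity of sequences with no run of $m$ zeros, memory acts exactly like an explicit enlargement of the alphabet. For $\alpha>1$, the worst source is then unique up to renaming symbols. Below that capacity, the Markov assumption gives no guarantee beyond the one valid for all sources. We also find the sharp opposite bound at high entropy, and prove that the LRS statistic converges on ergodic Markov sources. Consequently, the generalized LRS estimator overestimates even for binary first-order chains, and its worst asymptotic bias tends to $(\log_2k)/\alpha$ as $m$ grows. The new conversion is the largest one that removes this overestimation.

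## I. Introduction

A cryptographic key is only as hard to guess as the noise from which it is made. NIST SP 800-90B [1] therefore rates noise sources by min-entropy. Other entropies are often easier to measure. AIS 31 [2] sets a threshold on the Shannon entropy, and the LRS estimator of [1] measures the collision entropy. Such measurements must be converted before they say anything about guessing.

Woo, Yoo, Kim, Cassuto, and Kim [3] supplied a conversion for the LRS estimator. They estimate a power sum of order $\alpha$ for long tuples, normalize it per symbol, and apply the inequality of Ben-Bassat and Raviv [4]. They describe the result as conservative, and as unbiased for binary sources. However, the normalized power sum of a source with memory is a growth rate, to which the inequality need not apply. This raises our question: *how small can the min-entropy rate of an order-$m$ Markov source be, given its Rényi entropy rate?*

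Let $2^{-H_\infty}=\theta$ and $2^{H_\alpha}=\beta$, where both entropies are rates and $\alpha>1$. Our answer is the inequality
$$
\beta^{1-\alpha}\ \ge\ \theta^\alpha+(1-\theta)^\alpha\left(\frac{\left[1-(k-\beta)(1+\beta+\cdots+\beta^{m-1})\right]_+}{k-1}\right)^{\alpha-1},\tag{1}
$$
where $[y]_+=\max\{y,0\}$. It is sharp for all $k$, $m$, $\alpha$, and $\beta$. For $m=0$ the sum is empty, and (1) is the inequality of [4].

Single-symbol conversions are also used in [5], [6]. Their sharp conditional versions [7], [8] control a guessing probability averaged over the conditioning variable. Applied to long blocks, these inequalities give only the rate bound $H_\infty\ge(1-1/\alpha)H_\alpha$. Both rates can be computed when the chain is known [9], [10]. Recent work evaluates the min-entropy rate of sources built from parity rules [11], and finds the cost of learning a binary transition kernel [12]. We know of no earlier sharp relation between the two rates for a given memory $m\ge1$.

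Section II fixes notation and gives a counterexample to the single-symbol conversion. Section III proves (1), its Shannon counterpart, and the opposite bound. Section IV applies these results to the estimator. Section V gives numerical values, and Section VI concludes.

## II. Preliminaries: Entropy Rates and Generalized LRS Estimator

### A. Entropy Rates and Power Sum

Logarithms are to base two. The alphabet is $\mathcal A=\{0,\ldots,k-1\}$ with $k\ge2$. For $m\ge1$, let $\mathcal M_m$ be the class of stationary ergodic Markov sources of order at most $m$.

A source $S\in\mathcal M_m$ emits $a$ in context $x\in\mathcal A^m$ with probability $P(a|x)$. The next context $x\cdot a$ is obtained by appending $a$ and dropping the oldest symbol. The contexts of positive probability form an irreducible class $\mathcal X$.

**Definition 1 (Power Sum per Symbol).** Let $\mathbf P_\alpha$ be the matrix on $\mathcal X$ with entry $P(a|x)^\alpha$ at $(x,x\cdot a)$. We write $M_\alpha$ for its spectral radius. We write $\theta$ for the largest geometric mean of the transition probabilities along a cycle.

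The Rényi and min-entropy rates are [9], [10]
$$
H_\alpha(S)=\frac{\log M_\alpha}{1-\alpha},\qquad H_\infty(S)=-\log\theta .
$$
As $\alpha\to1$, $H_\alpha(S)$ tends to the Shannon entropy rate $H_1(S)$. We assume $\alpha>1$ unless stated otherwise.

**Remark 2.** The elementary bounds $(\max_i p_i)^\alpha\le\sum_i p_i^\alpha\le(\max_i p_i)^{\alpha-1}$, applied to long blocks, give
$$
(1-1/\alpha)H_\alpha(S)\le H_\infty(S)\le H_\alpha(S)\le\log k.\tag{2}
$$

### B. Generalized LRS Estimator and Its Overestimation under Memory

Given $(s_1,\ldots,s_L)$ and an integer $\alpha\ge2$, let $C_i$ count the occurrences of the $i$th $w$-tuple, with overlaps allowed. Put
$$
D_{\alpha,w}=\sum_i\binom{C_i}{\alpha},\qquad \widehat M_{\alpha,w}=D_{\alpha,w}\Big/\binom{L-w+1}{\alpha}.
$$
Let $v_\alpha$ be the largest $w$ with $D_{\alpha,w}\ge1$, and let $u=v_{35}+1$. The statistic of [3] and the corresponding entropy are
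$$
\widetilde M_\alpha=\max_{u\le w\le v_\alpha}\widehat M_{\alpha,w}^{1/w},\qquad
\widehat h=\min\left\{\log k,\ \frac{\log\widetilde M_\alpha}{1-\alpha}\right\}.\tag{3}
$$
The range of $w$ can be nonempty only if $\alpha\le34$. The estimator outputs $-\log t$, where $t\in[1/k,1]$ solves
$$
t^\alpha+(k-1)^{1-\alpha}(1-t)^\alpha=2^{(1-\alpha)\widehat h}.\tag{4}
$$
We omit its confidence adjustment, which changes $t$ by $O(L^{-1/2})$.

Consider the binary chain with $P(0|0)=5/7$ and $P(0|1)=3/7$. Here
$$
\mathbf P_2=\frac1{49}\begin{pmatrix}25&4\\9&16\end{pmatrix},\qquad M_2=\frac47,\qquad \theta=\frac57 .
$$
With the exact value of $M_2$, (4) returns $0.537$ bits. The true min-entropy rate is $0.485$ bits.

The symmetric binary chains tested in [3] cannot reveal this error. Their successive differences are independent and identically distributed (IID), so they have the entropy rates of a memoryless source.

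## III. Sharp Bounds on the Min-entropy Rate

### A. Near-uniform Chains

Define the polynomials
$$
\rho_j(b)=1-(k-b)\sum_{i=0}^{j-1}b^i=b^j-(k-1)\sum_{i=0}^{j-1}b^i .
$$
They satisfy
$$
\rho_0=1,\qquad b\rho_j=\rho_{j+1}+k-1,\qquad \rho_j-\rho_{j+1}=(k-b)b^j.\tag{5}
$$
For $j\ge1$, the function $b^{-j}\rho_j(b)$ is strictly increasing on $b>0$. Thus $\rho_j$ has a unique positive root $\beta_j$, and $k-1=\beta_1<\beta_2<\cdots\to k$.

The number $\beta_j$ is the growth rate of words avoiding $0^j$. For $k=2$, it is the $j$-step Fibonacci constant. On $(\beta_m,k]$, the function $\rho_m$ is increasing and $0<\rho_m\le\cdots\le\rho_0=1$.

For $m\ge0$ and $0\le h\le\log k$, put
$$
\beta=2^h,\qquad \kappa=\frac{[\rho_m(\beta)]_+}{k-1},\qquad t_0=\frac{\kappa}{1+\kappa}\le\frac1k .
$$
The function $\Phi(t)=t^\alpha+\kappa^{\alpha-1}(1-t)^\alpha$ increases strictly from $t_0^{\alpha-1}$ to $1$ on $[t_0,1]$. We may therefore define $\widehat\theta\in[t_0,1]$ and $F_m$ by
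$$
\Phi(\widehat\theta)=\beta^{1-\alpha},\qquad F_m(h)=-\log\widehat\theta.\tag{6}
$$
The function $F_m$ is continuous, and $F_0$ is the conversion (4). Since $\kappa(1-\widehat\theta)\le\widehat\theta$, we have $\Phi(\widehat\theta)\le\widehat\theta^{\alpha-1}$. Hence
$$
\widehat\theta\ge1/\beta\ge1/k.\tag{7}
$$

**Definition 3 (Near-uniform Chain).** Let $b\in(\beta_m,k]$ and $t\in[0,1)$. Let $j(x)$ be the number of trailing zeros of $x$, and put $g_b(x)=\rho_{j(x)}(b)$. The source $S(b,t)\in\mathcal M_m$ has
$$
P(a|x)=\frac{g_b(x\cdot a)}{b\,g_b(x)}\qquad(x\ne0^m).\tag{8}
$$
In context $0^m$, it emits $0$ with probability $t$ and each other symbol with probability $(1-t)/(k-1)$.

The rows (8) sum to one by (5). For $f=g_b^{1-\alpha}$, substitution gives
$$
\frac{(\mathbf P_\alpha f)(x)}{f(x)}=
\begin{cases}
b^{1-\alpha},&x\ne0^m,\\[2pt]
t^\alpha+\left(\dfrac{\rho_m(b)}{k-1}\right)^{\alpha-1}(1-t)^\alpha,&x=0^m.
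\end{cases}\tag{9}
$$

### B. Lower Bound

We first show that high entropy confines the Perron eigenvector of $\mathbf P_\alpha$ to an explicit range. We then use this range to compare an arbitrary path with a run of zeros.

The change of variables in Lemma 5 is familiar from linearly solvable control [13]. Lemma 4 is related to the fact that constant words are the easiest words to avoid [14].

Let $\mathbf A$ be the adjacency matrix of the de Bruijn graph on $\mathcal A^n$, so that $(\mathbf Ag)(x)=\sum_ag(x\cdot a)$. Its columns sum to $k$. For $j\le n$, the entries of $\mathbf A^j$ are zero or one, and $\mathbf A^n$ is the all-ones matrix $\mathbf J$. If $d=\mathbf Ag-bg$ and $G=\sum_xg(x)$, summing and telescoping give
$$
\sum_xd(x)=(k-b)G,\qquad b^ng=G\mathbf 1-\sum_{j=0}^{n-1}b^{n-1-j}\mathbf A^jd.\tag{10}
$$

**Lemma 4.** *Let $g$ be a function on $\mathcal A^m$ with $\mathbf Ag\ge\beta g$ and $\sum_xg(x)=\beta^m$. Then $\rho_m(\beta)\le g\le1$.*

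*Proof:* Since $d=\mathbf Ag-\beta g\ge0$, for $j<m$ we have
$$
0\le(\mathbf A^jd)(x)\le\sum_yd(y)=(k-\beta)\beta^m .
$$
Insert these bounds into (10) with $n=m$. ∎

For the next two lemmas, fix $S\in\mathcal M_m$ with $h=H_\alpha(S)>\log\beta_m$. Abbreviate $M=M_\alpha=\beta^{1-\alpha}$ and $\rho=\rho_m(\beta)>0$.

**Lemma 5.** *We have $\mathcal X=\mathcal A^m$. The right Perron eigenvector $f$ of $\mathbf P_\alpha$ can be scaled so that $\rho^{\alpha-1}\le f\le1$. With this scaling, for all $x$ and $a$,*
$$
Mf(x)\ge P(a|x)^\alpha f(x\cdot a)+\kappa^{\alpha-1}\bigl(1-P(a|x)\bigr)^\alpha.\tag{11}
$$

*Proof:* Put $g=f^{-1/(\alpha-1)}$ on $\mathcal X$, and $g=0$ elsewhere. For $x\in\mathcal X$, Hölder's inequality gives
$$
1=\sum_aP(a|x)\le\bigl(Mf(x)\bigr)^{1/\alpha}\bigl((\mathbf Ag)(x)\bigr)^{1-1/\alpha}.\tag{12}
$$
Equality requires $P(a|x)$ to be proportional to $g(x\cdot a)$. Inequality (12) says that $\mathbf Ag\ge\beta g$ on $\mathcal X$, and this holds trivially outside $\mathcal X$.

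Rescale $g$ to have sum $\beta^m$. Lemma 4 gives $\rho\le g\le1$, so $\mathcal X=\mathcal A^m$. Now scale $f$ so that $f=(\rho/g)^{\alpha-1}$. By convexity,
$$
\sum_{a'\ne a}P(a'|x)^\alpha f(x\cdot a')\ge\rho^{\alpha-1}\frac{(1-P(a|x))^\alpha}{(k-1)^{\alpha-1}} .
$$
The equation $\mathbf P_\alpha f=Mf$ then yields (11). ∎

Put $r=\widehat\theta^\alpha/M$. Since $\kappa>0$ and $M<1$, equation (6) gives $\widehat\theta<1$ and $0<r<1$.

**Lemma 6.** *Let $x_0,\ldots,x_n$ be a path with $n\ge1$. Let $\Pi_i$ be the probability of its first $i$ transitions, given $x_0$. Suppose that $\Pi_i\ge\widehat\theta^i$ for all $i$, and put $T=\Pi_n/\widehat\theta^n$. Then*
$$
f(x_0)\ge1-r^n+r^n\left[T^\alpha f(x_n)-\alpha\rho^{\alpha-1}(T-1)\right].\tag{13}
$$

*Proof:* Iterating (11) along the path gives
$$
f(x_0)\ge r^nT^\alpha f(x_n)+\kappa^{\alpha-1}\sum_{i=0}^{n-1}M^{-i-1}(\Pi_i-\Pi_{i+1})^\alpha.\tag{14}
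$$
Put $E_i=\Pi_i-\widehat\theta^i\ge0$ and $q_i=\widehat\theta^i(1-\widehat\theta)$. The tangent to $y\mapsto y^\alpha$ at $q_i$ gives
$$
(\Pi_i-\Pi_{i+1})^\alpha\ge q_i^\alpha+\alpha q_i^{\alpha-1}(E_i-E_{i+1}).\tag{15}
$$
By (6), $\kappa^{\alpha-1}(1-\widehat\theta)^\alpha/M=1-r$. The terms $q_i^\alpha$ therefore contribute exactly $1-r^n$ to (14).

For the linear terms, put $z=\widehat\theta^{\alpha-1}/M$. By (7), $z\ge1$. Since $E_0=0$,
$$
\sum_{i=0}^{n-1}z^i(E_i-E_{i+1})=\sum_{i=1}^{n-1}(z^i-z^{i-1})E_i-z^{n-1}E_n\ge-z^{n-1}E_n .
$$
Their contribution to (14) is thus at least
$$
-\frac{\alpha\kappa^{\alpha-1}(1-\widehat\theta)^{\alpha-1}}{M}z^{n-1}E_n
=-\alpha\left(\frac{\kappa(1-\widehat\theta)}{\widehat\theta}\right)^{\alpha-1}r^n(T-1).
$$
Finally, $\kappa(1-\widehat\theta)/\widehat\theta\le\rho$ because $\widehat\theta\ge1/k$. ∎

**Theorem 7.** *Let $m\ge1$, $\alpha>1$, and $0\le h\le\log k$. Then*
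$$
\inf\{H_\infty(S):S\in\mathcal M_m,\ H_\alpha(S)=h\}=F_m(h).
$$

1. *If $h\le\log\beta_m$, then $F_m(h)=(1-1/\alpha)h$.*
2. *If $h>\log\beta_m$, the infimum is attained by $S(\beta,\widehat\theta)$. This minimizer is unique up to renaming symbols.*
3. *If $h>\log\beta_m$, every $S\in\mathcal M_m$ with $H_\alpha(S)=h$ satisfies*
$$
P(a_1\cdots a_n|x)\le\Gamma\,\widehat\theta^{\,n}\tag{16}
$$
*for all lengths, words, and contexts. Here $\Gamma\ge1$ solves $\Gamma^\alpha-\alpha(\Gamma-1)=\rho_m(\beta)^{1-\alpha}$.*

*Proof:* Suppose first that $h>\log\beta_m$.

*The bound.* For a path as in Lemma 6, insert $f(x_0)\le1$ and $f(x_n)\ge\rho^{\alpha-1}$ into (13). This gives $T^\alpha-\alpha(T-1)\le\rho^{1-\alpha}$. The left side increases for $T\ge1$, so $T\le\Gamma$.

Cut an arbitrary path at an index $i\ge0$ minimizing $\Pi_i/\widehat\theta^i$, as in the cycle lemma [15]. The ratio for the prefix is at most one. If the path has positive probability, the suffix is empty or satisfies the hypothesis of Lemma 6. This proves (16). Repeating a cycle in (16) gives $\theta\le\widehat\theta$.

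*Attainment.* By (6) and (9), $S(\beta,\widehat\theta)$ has $M_\alpha=\beta^{1-\alpha}$. Its loop at $0^m$ has probability $\widehat\theta$, so it attains the bound.

*Uniqueness.* Suppose that $\theta=\widehat\theta$. Take $g$ from Lemma 5 and put $d=\mathbf Ag-\beta g$. If $\beta=k$, then $g=1$ and $d=0$. Equality in (12) makes the source uniform, which is $S(k,1/k)$.

Let $\beta<k$. Take a cycle of geometric mean $\widehat\theta$, and restart it where $\Pi_i/\widehat\theta^i$ is smallest. Lemma 6 applies with $T=1$ and $x_n=x_0$, and gives $f(x_0)\ge1$. Hence $f(x_0)=1$, and every use of (11) and (15) along the cycle is an equality.

Since $g(x_0)=\rho$, the proof of Lemma 4 shows that $(\mathbf A^jd)(x_0)=\sum_yd(y)>0$ for all $j<m$. Taking $j=0$ shows that $d$ is supported on $x_0$. If $m\ge2$, taking $j=1$ shows that $x_0$ has a loop. Thus $x_0$ is a constant word for every $m\ge1$, and we rename it $0^m$. Now (10) gives $g=g_\beta$, and equality in (12) gives (8).

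Equality in (15) at $i=0$ gives $\Pi_1=\widehat\theta<1$. By equality in (11), the other $k-1$ symbols at $x_0$ have equal positive probabilities and lead to contexts with $f=\rho^{\alpha-1}<1$. The symbol $0$ leads to a context with $f=1$, so it is not among them. Hence $S=S(\beta,\widehat\theta)$.

*The case $h\le\log\beta_m$.* Here $\kappa=0$, and the lower bound is (2). A constant source settles $h=0$. For $h>0$, fix $0<t<\widehat\theta=\beta^{(1-\alpha)/\alpha}$.

If $b$ is slightly larger than $\beta_m$, both values in (9) are below $\beta^{1-\alpha}$. Hence so is the spectral radius $M_\alpha$ of $S(b,t)$. On the other hand, $S(b,t')$ has $M_\alpha\ge(t')^\alpha$, which exceeds $\beta^{1-\alpha}$ for $t'$ near one. By continuity, some $t'>t$ gives $H_\alpha=h$, and this source has $\theta>t$. Let $t\uparrow\widehat\theta$. ∎

Since $\theta\ge1/k\ge t_0$, the bound $\theta\le\widehat\theta$ is equivalent to (1).

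**Remark 8 (Effective Alphabet).** Above the threshold, (6) is the conversion (4) with $k$ replaced by $1+(k-1)/\rho_m(\beta)$. This number equals $k$ at full entropy and diverges at the threshold.

Let $\eta$ denote the binary entropy function.

**Corollary 9 (Shannon Entropy).** *Let $S\in\mathcal M_m$ have $H_1(S)=h>\log\beta_m$. Then*
$$
h\le\eta(\theta)+(1-\theta)\log\frac{k-1}{\rho_m(2^h)},\tag{17}
$$
*and equality is attained for every $h\in(\log\beta_m,\log k]$. For $0\le h\le\log\beta_m$, the infimum of $H_\infty(S)$ subject to $H_1(S)=h$ is zero.*

*Proof:* To obtain (17), take logarithms in (1), divide by $1-\alpha$, and let $\alpha\downarrow1$.

For sharpness, average $-\log P(a|x)+\log g_b(x\cdot a)-\log g_b(x)$ under $S(b,t)$. If $\pi$ is the stationary probability of $0^m$, this gives
$$
H_1(S(b,t))=(1-\pi)\log b+\pi\left[\eta(t)+(1-t)\log\frac{k-1}{\rho_m(b)}\right].
$$
Above the threshold, take $b=2^h$. On $[t_0,1]$, the bracket decreases strictly from $\log(1/t_0)\ge\log k$ to zero. Choose $t$ where it equals $h$. Then $H_1=h$ and $\theta\ge t$, so (17) is an equality.

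For $0<h\le\log\beta_m$, fix $t<1$ and choose $b$ so close to $\beta_m$ that the bracket exceeds $h$. Then $H_1(S(b,t))>h$. As $t'\uparrow1$, we have $\pi\to1$ and $H_1(S(b,t'))\to0$. Some $t'>t$ therefore gives $H_1=h$ and $\theta>t$. ∎

### C. Upper Bound at High Entropy

For one symbol, the opposite extreme is the inverted near-uniform distribution [3], [5]. Its Markov counterpart also lies in the family $S(b,t)$. The function
$$
\omega(b)=\frac{\rho_{m+1}(b)}{\rho_m(b)}=b-\frac{k-1}{\rho_m(b)}
$$
increases strictly from zero to one on $[\beta_{m+1},k]$. Let $B$ be its inverse.

Give weight $\omega$ to the loop at $0^m$ in the de Bruijn graph, and weight one to every other edge. By (5), the weighted graph has positive eigenvector $g_{B(\omega)}$ and spectral radius $B(\omega)$. For $b=B(\omega)$, the transition probabilities of $S(b,\omega/b)$ are these weights times $g_b(x\cdot a)/(bg_b(x))$. This source therefore has
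$$
\theta=\frac1{B(\omega)},\qquad M_\alpha=\frac{B(\omega^\alpha)}{B(\omega)^\alpha}.\tag{18}
$$

We identify edges with words in $\mathcal A^{m+1}$. For weights $W:\mathcal A^{m+1}\to[0,1]$, let $\lambda(W)$ be the spectral radius of the weighted graph. In this subsection, $\mathbf A$ and $\mathbf J$ act on $\mathcal A^{m+1}$.

**Lemma 10.** *Suppose that $b=\lambda(W)\in[\beta_{m+1},k)$, and put*
$$
\mathbf K_b=\frac{\mathbf J}{1-\omega(b)}+\sum_{j=1}^mb^{-j}(\mathbf J-\mathbf A^j).
$$
*Then $\mathbf K_b\operatorname{diag}(1-W)$ has a positive eigenvector with eigenvalue one. Its spectral radius is one, and $W\ge\omega(b)$.*

*Proof:* Counting weighted paths shows that $\operatorname{diag}(W)\mathbf A$ also has spectral radius $b$. Let $g\ge0$ be a corresponding eigenvector. Put $\phi=\mathbf Ag$ and $d=\phi-bg=(1-W)\phi\ge0$.

By (10) with $n=m+1$, we have $d\ne0$ and
$$
\phi=\left(\frac{b^{-m}}{k-b}\mathbf J-\sum_{j=1}^mb^{-j}\mathbf A^j\right)d=\mathbf K_bd .
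$$
The last equality uses $1-\omega(b)=(k-b)b^m/\rho_m(b)$, which follows from (5).

All entries of $\mathbf K_b$ are at least $1/(1-\omega(b))$. Hence $\phi$ is the required positive eigenvector. The diagonal entries of a nonnegative matrix are at most its spectral radius, so $1-W\le1-\omega(b)$. ∎

**Theorem 11.** *Let $\log\beta_{m+1}\le h\le\log k$. Let $\omega_*$ be the largest solution in $[0,1]$ of $B(\omega^\alpha)/B(\omega)^\alpha=2^{(1-\alpha)h}$. Then*
$$
\max\{H_\infty(S):S\in\mathcal M_m,\ H_\alpha(S)=h\}=\log B(\omega_*).
$$

*Proof:* The ratio $B(\omega^\alpha)/B(\omega)^\alpha$ is continuous. It equals $\beta_{m+1}^{1-\alpha}$ at zero and $k^{1-\alpha}$ at one. Thus $\omega_*$ exists, and the ratio is below $2^{(1-\alpha)h}$ for $\omega>\omega_*$. Attainment follows from (18).

For the bound, put $b=1/\theta$. The case $b<\beta_{m+1}$ is immediate. If $b=k$, then $h=\log k$ and $\omega_*=1$. Otherwise put $\omega=\omega(b)<1$. It suffices to prove that $M_\alpha b^\alpha\le B(\omega^\alpha)$.

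Let $V(x)$ be the largest product of the factors $bP(\cdot|\cdot)$ over paths from $x$, including the empty path. It is finite because no cycle has product above one. On transitions of the source, put
$$
W(x,a)=bP(a|x)V(x\cdot a)/V(x)\le1,
$$
and put $W=0$ elsewhere. Then $\lambda(W)=b$, and $b':=\lambda(W^\alpha)=M_\alpha b^\alpha\le b$.

Suppose that $b'>B(\omega^\alpha)$, so that $\omega(b')>\omega^\alpha$. Lemma 10 gives $W\ge\omega$, and $(1-y^\alpha)/(1-y)$ increases on $[0,1)$. Therefore, on each edge with $W<1$,
$$
\frac{1-W^\alpha}{1-\omega(b')}>\frac{1-W^\alpha}{1-\omega^\alpha}\ge\frac{1-W}{1-\omega}.
$$
Such an edge exists because $b<k$. Also, $(b')^{-j}(1-W^\alpha)\ge b^{-j}(1-W)$.

Consequently, $\mathbf K_{b'}\operatorname{diag}(1-W^\alpha)$ dominates $\mathbf K_b\operatorname{diag}(1-W)$ entrywise, and strictly throughout at least one column. Applying it to the positive eigenvector of the latter shows that its spectral radius exceeds one. This contradicts Lemma 10 for $W^\alpha$. ∎

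## IV. LRS Estimator for Sources with Memory

### A. Proposed Estimator

Only the last step of the generalized LRS estimator needs to change.

> **Algorithm 1: LRS estimator for memory $m$**
>
> **Input:** A sequence, an integer $2\le\alpha\le34$, and a memory bound $m$.
>
> 1. Compute $\widehat h$ by (3).
> 2. Set $\beta:=2^{\widehat h}$ and $\kappa:=[\rho_m(\beta)]_+/(k-1)$.
> 3. Solve (6) for $\widehat\theta$ by bisection.
>
> **Output:** $F_m(\widehat h)=-\log\widehat\theta$.

For $\alpha=2$, the solution of (6) and the constant in (16) are
$$
\widehat\theta=\frac{\kappa+\sqrt{(1+\kappa)/\beta-\kappa}}{1+\kappa},\qquad
\Gamma=1+\sqrt{\frac1{\rho_m(\beta)}-1}.\tag{19}
$$

To apply Theorem 7, we need the limit of (3), including its overlapping counts and random range of lengths.

**Theorem 12.** *Let $S\in\mathcal M_m$ have $H_\alpha(S)>0$, where $2\le\alpha\le34$ is an integer. With probability tending to one as $L\to\infty$, we have $u\le v_\alpha$ and*
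$$
\widehat h=H_\alpha(S)+O\!\left(\frac{\log\log L}{\log L}\right).
$$
*The implied constant depends on $S$ and $\alpha$.*

*Proof:* See Appendix B. ∎

Thus Algorithm 1 converges in probability to $F_m(H_\alpha(S))\le H_\infty(S)$. Conversely, suppose that $F$ is continuous and that the limit of $F(\widehat h)$ never exceeds $H_\infty(S)$ on these sources. Theorems 7 and 12 force $F\le F_m$. Hence $F_m$ is the largest continuous conversion that is asymptotically conservative.

### B. Bias of Generalized LRS Estimator

By Theorem 12, the estimator of [3] converges in probability to $F_0(H_\alpha(S))$. We call $F_0(H_\alpha(S))-H_\infty(S)$ its asymptotic bias.

**Corollary 13.** *Let $m\ge1$. Over sources in $\mathcal M_m$ with $H_\alpha=h$, the supremum of the asymptotic bias is $F_0(h)-F_m(h)$. It is positive whenever $0<h<\log k$, and*
$$
\lim_{m\to\infty}\max_h\,[F_0(h)-F_m(h)]=\frac{\log k}{\alpha}.\tag{20}
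$$

*Proof:* The first claim is Theorem 7. For $1<\beta<k$, we have $\kappa<1/(k-1)$. The root of (6) is then strictly larger than the root for $m=0$, which proves positivity.

By (6) and (7), $F_0(h)-F_m(h)\le h-(1-1/\alpha)h\le(\log k)/\alpha$. At $h=\log\beta_m$, the difference equals $F_0(h)-(1-1/\alpha)h$. This tends to $(\log k)/\alpha$, because $\beta_m\to k$ and $F_0(\log k)=\log k$. ∎

The same argument gives $\max_h[h-F_m(h)]\to(\log k)/\alpha$. For $\alpha=2$ and unbounded memory, the conversion (4) therefore leaves the worst bias of the NIST estimator unchanged.

**Proposition 14.** *For fixed $m\ge0$, as $\Delta\downarrow0$,*
$$
\log k-F_m(\log k-\Delta)\sim\sqrt{\frac{2(k-1)k^m\Delta}{\alpha\ln2}} .
$$

*Proof:* Put $\delta=k-\beta\sim k\Delta\ln2$. Then $1/t_0=k+(k^m-1)\delta+O(\delta^2)$, and so
$$
\frac{\Phi(\widehat\theta)}{\Phi(t_0)}=(t_0\beta)^{1-\alpha}=1+(\alpha-1)k^{m-1}\delta+O(\delta^2).
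$$
We have $\Phi'(t_0)=0$ and $\Phi''(t_0)/\Phi(t_0)=\alpha(\alpha-1)/(t_0(1-t_0))$. Taylor's formula gives $(k\widehat\theta-1)^2\sim2(k-1)k^{m-1}\delta/\alpha$. The claim follows from $\log k-F_m=\log(k\widehat\theta)$. ∎

Near full entropy, (4) thus understates the possible loss of min-entropy by the factor $k^{m/2}$.

## V. Numerical Results

Table I evaluates (19) for binary sources. The column $m=0$ is the limit of the generalized LRS estimator with $\alpha=2$, whatever the memory of the source. The other columns show what the same collision entropy rate guarantees.

**Table I. Infimum of the min-entropy rate for $k=2$**

| $H_2$ | $m=0$ | $m=1$ | $m=2$ | $m=4$ | $m=8$ |
|---|---|---|---|---|---|
| 0.9 | 0.658 | 0.599 | 0.534 | 0.450 | 0.450 |
| 0.99 | 0.884 | 0.848 | 0.801 | 0.675 | 0.495 |
| 0.999 | 0.963 | 0.948 | 0.929 | 0.868 | 0.626 |

Away from the threshold, finite block length costs little. For $m=4$ and $H_2=0.999$, inequality (16) gives every $n$-bit block at least $0.868n-0.2$ bits of min-entropy, conditioned on any past.

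The chain in Section II-B is $S(7/4,5/7)$, so it is the worst binary first-order chain with $M_2=4/7$. By Theorems 7 and 11, the min-entropy rates of such chains have minimum $0.485$ and maximum $0.758$. For memoryless binary sources, the corresponding gap is zero [3].

For $k=2$, we have $\log\beta_8=0.99713\ldots$. By Corollary 9, the Shannon threshold of $0.997$ bits in [2], taken alone, guarantees no positive min-entropy rate once the memory reaches eight bits.

## VI. Conclusion

We determined the least min-entropy rate compatible with a given Rényi or Shannon entropy rate and a given Markov order. This gives the exact worst asymptotic bias of the generalized LRS estimator and its optimal conservative replacement. The opposite bound was determined only for $\alpha>1$ and $H_\alpha\ge\log\beta_{m+1}$. The statements about estimators are asymptotic and do not provide confidence intervals at a fixed sample size.

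## Appendix A: Collision Counts and the Longest Repeat

Fix $S\in\mathcal M_m$ and an integer $\alpha\ge2$ with $M_\alpha<1$. Put $\sigma_\alpha=M_\alpha^{1/\alpha}$ and $\mu_w=L\sigma_\alpha^w$. Implied constants depend only on $S$ and $\alpha$. With $f$ the positive right eigenvector of $\mathbf P_\alpha$, define the stochastic kernel
$$
Q(a|x)=\frac{P(a|x)^\alpha f(x\cdot a)}{M_\alpha f(x)} .
$$

The connection between longest matches and Rényi entropy is known [16], [17]. We include proofs because Theorem 12 needs control of overlapping counts at all the lengths in (3).

**Lemma 15.** *For $m<w\le L$, we have $\mathbb E D_{\alpha,w}=O\bigl(\mu_w(1+\mu_w)^{\alpha-1}\bigr)$.*

*Proof:* Let $e_t=(s_t,\ldots,s_{t+m})$ be the transition at position $t$, and put $n=w-m$. The $w$-tuples at $i_1<\cdots<i_\alpha$ agree exactly when
$$
e_{i_1+j}=\cdots=e_{i_\alpha+j}\qquad(0\le j<n).
$$
These equalities partition $U=\bigcup_{\ell}[i_\ell,i_\ell+n)$ into classes. Every class has at least $\alpha$ elements, and its least element lies in $[i_1,i_1+n)$. Let $R$ be the set of these least elements.

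Fix an assignment of $(e_t)_{t\in U}$ that satisfies the equalities and has positive probability. Successive conditioning bounds its probability by
$$
\prod_{t\in U}P(e_t)=O\Bigl(\sigma_\alpha^{|U|}\prod_{t\in U}Q(e_t)^{1/\alpha}\Bigr)=O\Bigl(\sigma_\alpha^{|U|}\prod_{t\in R}Q(e_t)\Bigr).
$$
The first step holds because the factors $f$ telescope on each of the at most $\alpha$ intervals of $U$. The second uses the class sizes and $Q\le1$.

The assignment is determined by the first tuple. Given its initial context, generate that tuple from left to right. Draw the new symbol from $Q$ when $t\in R$, and otherwise copy it from the least element of the class. The tuple arises with probability $\prod_{t\in R}Q(e_t)$. These products therefore sum to at most $k^m$, and the collision has probability $O(\sigma_\alpha^{|U|})$.

Finally, $|U|=n+\sum_{\ell<\alpha}\min\{i_{\ell+1}-i_\ell,n\}$. Sum over $i_1$ and the $\alpha-1$ gaps, using
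$$
\sum_{j=1}^L\sigma_\alpha^{\min\{j,n\}}\le\frac1{1-\sigma_\alpha}+L\sigma_\alpha^n .\qquad∎
$$

**Lemma 16.** *With probability tending to one,*
$$
\frac1{\log L}<\mu_{v_\alpha}<\frac{(\log L)^2}{\sigma_\alpha}.
$$
*In particular, $v_\alpha=\log L/\log(1/\sigma_\alpha)+O(\log\log L)$.*

*Proof:* At the least $w$ with $\mu_w\le1/\log L$, Lemma 15 gives $\mathbb ED_{\alpha,w}\to0$. This proves the first inequality.

For the second, take the greatest $w$ with $\mu_w\ge(\log L)^2$, and fix $x\in\mathcal X$. Repeatedly wait for context $x$ and then read the next $w$ symbols. By the strong Markov property, the words read are IID with some law $\mathbf q$. Moreover,
$$
\|\mathbf q\|_\alpha^\alpha=(\mathbf P_\alpha^w\mathbf 1)(x)=\Theta(M_\alpha^w).
$$

Each round has expected length $O(\log L)$. By Markov's inequality, $N=\lfloor L/(\log L)^{3/2}\rfloor$ rounds fit in the sample with probability tending to one. Note that $N\|\mathbf q\|_\alpha\to\infty$.

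Let $Y$ count the $\alpha$-subsets of these $N$ words whose members are all equal. Then $\mathbb EY=\binom N\alpha\|\mathbf q\|_\alpha^\alpha$. As in [18], only intersecting subsets contribute to the variance. Since $\|\mathbf q\|_j\le\|\mathbf q\|_\alpha$ for $j\ge\alpha$,
$$
\operatorname{Var}Y=O\Bigl(\sum_{j=\alpha}^{2\alpha-1}N^j\|\mathbf q\|_j^j\Bigr)=o\bigl((\mathbb EY)^2\bigr).
$$
Chebyshev's inequality gives $v_\alpha\ge w$ with probability tending to one. ∎

## Appendix B: Proof of Theorem 12

Since $H_\alpha(S)>0$, the irreducible kernel $Q$ has an entry in $(0,1)$. Its entrywise power with exponent $35/\alpha>1$ therefore has spectral radius below one. The matrix $\mathbf P_{35}$ is diagonally similar to $\sigma_\alpha^{35}$ times that power. Hence $\sigma_{35}<\sigma_\alpha$.

Apply Lemma 16 with orders $\alpha$ and $35$. With probability tending to one, $u\le v_\alpha$, and both are $\Theta(\log L)$.

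For a lower bound on $\widetilde M_\alpha$, put $v=v_\alpha$. Since $D_{\alpha,v}\ge1$, Lemma 16 gives
$$
\widetilde M_\alpha\ge L^{-\alpha/v}=M_\alpha\,\mu_v^{-\alpha/v}\ge M_\alpha\,2^{-O(\log\log L/\log L)} .
$$

For an upper bound, consider the $O(\log L)$ lengths $w>m$ with $\mu_w>1/\log L$. With probability tending to one, they include all of $[u,v_\alpha]$. For each of them, Lemma 15 gives
$$
\mathbb E\widehat M_{\alpha,w}=O\bigl(M_\alpha^w(1+1/\mu_w)^{\alpha-1}\bigr)=O\bigl(M_\alpha^w(\log L)^{\alpha-1}\bigr).
$$
By Markov's inequality and a union bound, all these lengths satisfy $\widehat M_{\alpha,w}\le M_\alpha^w(\log L)^{\alpha+1}$ with probability $1-O(1/\log L)$. Therefore
$$
\widetilde M_\alpha\le M_\alpha(\log L)^{(\alpha+1)/u}\le M_\alpha\,2^{O(\log\log L/\log L)} .
$$
Take logarithms. Truncation at $\log k$ cannot increase the error, because $H_\alpha(S)\le\log k$. ∎
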